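# Point Identification of LATE without Exclusion, Independence or Monotonicity: Continuous Instruments and One Complete Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2023) repairs an instrument that has direct effects by using a second variable related to the outcome only through the compliance type. The first instrument must still be monotone and conditionally independent of the type, and its mean direct effects must be equal across types. We show that these conditions can be removed when the first instrument is continuous. The second variable must be independent of the outcome and the instrument given a latent type, and complete for that type. Its conditional distribution is unknown. The target is the local average treatment effect (LATE), with each complier evaluated at the instrument value where she switches. For one monotone instrument, this LATE is point identified under smoothness and overlap, even when the instrument is confounded and its direct effects are heterogeneous. Monotonicity can also be dropped, for any number of instruments, if there are finitely many unobserved classes of threshold crossers, always takers and never takers, and the outcome is also complete for the type in each treatment state. In both cases the joint distribution of the potential treatments and the observed variables is identified. We give a consistent estimator for the monotone case, and show that a second variable with finite support can leave LATE entirely undetermined.

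## 1 Introduction

The LATE theorem of Imbens and Angrist (1994) and Angrist, Imbens and Rubin (1996) asks three things of an instrument. It must be excluded from the outcome, move everyone in the same direction, and be independent of the unobservables.

These conditions often fail together. Consider the price of a health product as an instrument for buying it. Price can affect health directly, through the household budget or the intensity of use. Sellers set prices with some knowledge of their customers. Some customers read a high price as a sign of quality and become more willing to buy.

Wang (2023) shows that one imperfect instrument can repair another. A binary variable $W$ that changes the shares of the compliance types, but not their outcomes, identifies the direct effects of a binary instrument $Z$. That result relaxes one of the three conditions on $Z$, and it needs compliers to have the same mean direct effects as everyone else. The paper closes by asking what can be learned when several instruments violate exclusion, and whether more instruments permit weaker conditions.

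We show that a sufficiently informative variable of this kind can stand in for all three conditions when $Z$ is continuous. We assume that $W$ is independent of the outcome and of $Z$ given a latent type, and that its unknown conditional distribution is complete. Direct effects may vary freely across types, subject to continuity. Each complier's treatment effect is evaluated at the instrument value where she switches, which gives the usual LATE under the classical assumptions. Under smoothness and overlap conditions, we prove two identification theorems.

- **Theorem 1** drops exclusion and independence for one monotone instrument. It places no rank condition on the outcome, which may be binary.
- **Theorem 2** drops all three conditions, for any number of instruments. Selection may follow any finite number of unknown threshold-crossing rules, with finitely many types of always takers and never takers. The outcome must also be complete for the type in each treatment state. Effects for compliers and defiers are identified separately.

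Both theorems recover the distribution that we would see if every person's response to every instrument value were recorded. The treatment effect is then the jump in mean outcomes at the switching point, as in a regression discontinuity design.

The difficulty is that neither the type shares nor the distribution of $W$ within a type is known. In Wang (2023), independence and monotonicity deliver both from the first stage. Without them the data form a mixture with only two conditionally independent blocks, $W$ and $(Y,D,Z)$, and such mixtures are usually not identified. We use the fact that treatment is a deterministic function of the type and the instrument. A small change in the instrument moves a thin layer of types into or out of treatment, while confounding and direct effects change everything else smoothly.

In the pricing example, $W$ could be willingness to pay as stated in an earlier survey. The answer may be biased and noisy in unknown ways, provided that the reporting error is unrelated to price and health given the type. In a vaccine study, $Z$ could be a dose chosen by a physician, $D$ an immune response, and $W$ the response to an unrelated vaccine, as in the design of Follmann (2006).

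The approach has costs. Wang (2023) needs only binary variables, whereas we need a continuous $Z$ and a complete $W$. Proposition 2 shows that no $W$ with finite support can take its place when direct effects are unrestricted.

### 1.1 Related Literature

The closest work uses auxiliary variables that are independent of the outcome given the compliance type. Besides Wang (2023), it includes Ding et al. (2011) and Jiang, Ding and Geng (2016), who also study local identification without monotonicity in randomized trials. Jiang and Ding (2021) use completeness to recover outcomes within continuous strata, and we borrow that step. Their nonparametric results require an ignorable binary assignment and an already identified distribution of strata given $W$. Identifying that distribution is the main task here. Kédagni (2023) allows the instrument to depend on the type, and obtains bounds that collapse under tail restrictions. Luo et al. (2022) obtain point identification with a confounded binary assignment, using monotonicity and two negative controls.

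A second literature works without exclusion by restricting functional forms. Gao and Wang (2023) use parametric outcome equations. Pan et al. (2026) dispense with all the instrument assumptions, but require outcome means that are linear in the covariates and additively separable from the latent resistance. Our outcome means are nonparametric and nonseparable. Diegert, Masten and Poirier (2026) and Picchetti (2026) derive bounds under joint relaxations of the instrument assumptions. Hoshino and Yanagi (2022) study latent classes of threshold crossers with valid instruments.

The paper also relates to identification with proxies. Hu and Schennach (2008), Rokkanen (2015) and Deaner (2023) use three conditionally independent measurements of a latent variable. Miao, Geng and Tchetgen Tchetgen (2018) use two proxies in addition to the treatment and the outcome. Park, Richardson and Tchetgen Tchetgen (2024) use one proxy, for a potential outcome that is itself observed among the untreated. Henry, Kitamura and Salanié (2014) show that two-block mixtures are in general only partially identified.

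The use of structural zeros to remove such indeterminacy goes back to factor analysis (Anderson and Rubin, 1956). Our monotone argument is a form of the uniqueness of triangular factorizations (Gohberg and Krein, 1970). Replacing exclusion by continuity is the idea of Hahn, Todd and van der Klaauw (2001), where the threshold is observed. We know of no earlier nonparametric point identification result that uses one proxy and allows all three instrument assumptions to fail.

Section 2 sets out the model and Section 3 states the identification results. Section 4 gives an estimator, Section 5 examines the conditions on $W$, and Section 6 concludes. Proofs are in the Appendix.

## 2 Heterogeneous Treatment Effects Model

We observe $(Y,D,Z,W)$. The outcome $Y$ is real and integrable, the treatment $D$ is binary, and $W\in\mathbb R^p$. The vector $Z$ collects $K\ge1$ instruments. Its support $\mathcal Z\subset\mathbb R^K$ is compact and convex with nonempty interior. Potential treatments $D_z$ and potential outcomes $Y_{d,z}$ generate the data through $D=D_Z$ and $Y=Y_{D,Z}$.

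A person's *response type* is the set of instrument values at which she takes the treatment:
$$G=\{z\in\mathcal Z:D_z=1\}.$$
It is determined by a latent type $\theta$, which may be finer than $G$.

**Assumption 1 (Selection and smoothness).**

(i) *Types.* The type space $\Theta$ is the disjoint union of finite sets $\mathrm{AT}$ and $\mathrm{NT}$ and classes $\{j\}\times I_j$, $j=1,\dots,J$. Each $I_j$ is a compact interval of positive length. Types in $\mathrm{AT}$ have $D_z\equiv1$, and types in $\mathrm{NT}$ have $D_z\equiv0$. Type $(j,u)$ has
$$D_z=\mathbb 1\{u\le\nu_j(z)\},$$
where $\nu_j$ is continuously differentiable and $I_j\subset\nu_j(\mathcal Z)$.

(ii) *Overlap.* Let $\lambda$ be counting measure on $\mathrm{AT}\cup\mathrm{NT}$ and Lebesgue measure on each class. Given $Z=z$, the type has a $\lambda$-density $f(\theta\mid z)>0$. Both $f$ and $\nabla_zf$ are continuous on $\Theta\times\mathcal Z$.

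(iii) *Continuity.* For $d=0,1$, the function $m_d(z,\theta)=E[Y_{d,z}\mid\theta,Z=z]$ is continuous on $\mathcal Z\times\Theta$.

The space $\Theta$, the number $J$ and all these functions are unknown. Within a class, selection follows the threshold-crossing model of Vytlacil (2002). Different classes may respond in opposite directions, and a person may switch several times as an instrument increases. The condition $I_j\subset\nu_j(\mathcal Z)$ means that people whose thresholds are out of reach belong to the finitely many types in $\mathrm{AT}$ and $\mathrm{NT}$.

None of the classical conditions is imposed. The dependence of $f$ on $z$ allows the instruments to be correlated with the type. The dependence of $m_d$ on $z$ allows both direct effects and confounding between the instruments and the outcome.

Define
$$\bar m_d(z,g)=E[Y_{d,z}\mid G=g,Z=z],\qquad \tau(z,g)=\bar m_1(z,g)-\bar m_0(z,g).$$
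Consider a move from $z_0$ to $z_1$ whose compliers $\mathrm{CP}=\{D_{z_0}=0,D_{z_1}=1\}$ have positive probability. For a complier, let $S$ be the first point on the segment from $z_0$ to $z_1$ at which she is treated. The target is
$$\mathrm{LATE}(z_0,z_1)=E[\tau(S,G)\mid\mathrm{CP}].\tag{1}$$
The effect for defiers is $\mathrm{LATE}(z_1,z_0)$.

If $Z$ is unrelated to potential outcomes given $G$, as in Wang (2023), the conditioning on $Z=z$ can be dropped from $\tau$. Then (1) is the complier average of $Y_{1,S}-Y_{0,S}$. If exclusion also holds, (1) is the parameter of Imbens and Angrist (1994).

**Lemma 1.** *Let Assumption 1 hold and let $\mathcal Z_0$ be a countable dense subset of $\mathcal Z$. Almost surely, $G$ is determined by $(D_z)_{z\in\mathcal Z_0}$, and the functions $\bar m_d$ have versions that are continuous in $z$. For almost every $g$, the distribution of $(G,Y,Z)$ determines $\bar m_1(\cdot,g)$ on $g$ and $\bar m_0(\cdot,g)$ on the closure of $\mathcal Z\setminus g$. It therefore determines (1).*

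Wang (2023) evaluates the effect at the realized instrument, which here gives $E[\tau(Z,G)\mid\mathrm{CP}]$. This equals (1) if $\tau(z,g)$ does not vary with $z$, however heterogeneous the direct effects are. It can also be recovered from the distribution of $(G,Y,Z)$ under the homogeneity condition $\bar m_d(z,g)=a_d(g)+\rho_d(z)$, if always takers and never takers exist. These two groups reveal $\rho_1$ and $\rho_0$ up to constants, and
$$\tau(Z,G)=\tau(S,G)+(\rho_1-\rho_0)(Z)-(\rho_1-\rho_0)(S).$$

## 3 Identifying LATE with Invalid Instruments and One Proxy

Call a family of distributions $\{P_\theta:\theta\in\Theta'\}$ *complete* if the only finite signed measure $\mu$ on $\Theta'$ with $\int P_\theta\,\mu(d\theta)=0$ is $\mu=0$. Let $k_\theta$ be the distribution of $W$ given $\theta$.

**Assumption 2 (Proxy $W$).**

(i) *Conditional independence.* $W\perp(Y,Z)\mid\theta$.

(ii) *Relevance.* The map $\theta\mapsto k_\theta$ is weakly continuous, and $\{k_\theta:\theta\in\Theta\}$ is complete.

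Part (ii) says that different distributions of types produce different distributions of $W$. It replaces the relevance condition of Wang (2023). Both parts hold if $W=\eta(\theta)+\xi$, where $\eta$ is continuous and one-to-one and $\xi$ is independent of $(\theta,Y,Z)$. The distribution of $\xi$ can be arbitrary (Appendix A.4). We do not assume this additive form, and we do not require $W$ to be unbiased for anything.

### 3.1 Without Exclusion or Independence

**Assumption 3 (One monotone instrument).** $\mathcal Z=[0,1]$, $J=1$, $I_1=[0,1]$ and $\nu_1(z)=z$. Each of $\mathrm{AT}$ and $\mathrm{NT}$ has one element.

The type is now the response type itself: always taker, never taker, or complier with threshold $u$. We write $u$ for $(1,u)$ and set $\tau(u)=m_1(u,u)-m_0(u,u)$. This is the counterpart of the marginal treatment effect of Heckman and Vytlacil (2005).

The data reveal the measures
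$$q_d(z)=\Pr(W\in\cdot\,,D=d\mid Z=z).$$
Let $\dot q_d(z)$ be their derivatives in $z$, taken against bounded continuous functions of $W$. For $u\in[0,1]$, define
$$\mathcal L_u=\Big\{a\,\dot q_1(u)+b\,q_1(0)+\int_0^ur(s)\,\dot q_1(s)\,ds\Big\},$$
$$\mathcal R_u=\Big\{a\,\dot q_0(u)+b\,q_0(1)+\int_u^1r(s)\,\dot q_0(s)\,ds\Big\},$$
where $a,b$ range over the real numbers and $r$ over the continuous functions.

**Theorem 1.** *Under Assumptions 1–3, $k_u$ is the only probability measure in $\mathcal L_u\cap\mathcal R_u$, for every $u\in[0,1]$. The joint distribution of $(\theta,Y,Z,W)$, the function $\tau(\cdot)$, and $\mathrm{LATE}(z_0,z_1)$ for all $z_0<z_1$ are point identified.*

People treated at instrument values up to $u$ have thresholds at most $u$. People untreated at values from $u$ upward have thresholds above $u$. Confounding changes the weights on these people, but it cannot change these ranges. The two ranges meet only at $u$, and this isolates the distribution of $W$ for that type.

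This step does not use the outcome. In the pricing example, it identifies the demand curve over the observed price range from endogenous prices and one survey measure.

Wang (2023) assumes $Z\perp\theta\mid W$ where we assume $Z\perp W\mid\theta$. Both hold under full randomization, and neither implies the other. Theorem 1 also covers the former condition, provided that $W\perp Y\mid(\theta,Z)$ and $Z$ has a positive density $p(z\mid w)$. Weighting the population by $p(Z)/p(Z\mid W)$ then restores Assumption 2(i) without changing $m_d$ or the distribution of $\theta$.

### 3.2 Without Exclusion, Independence or Monotonicity

With defiers, the sets of treated types are no longer nested. The outcome can supply the missing variation. Let $\Theta_{z,d}$ be the set of types with $D_z=d$, and let $\ell_d(\cdot\mid z,\theta)$ be the distribution of $Y_{d,z}$ given $\theta$ and $Z=z$.

**Assumption 4 (Outcome relevance).** For $d=0,1$:

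(i) For every smooth $\phi$ with compact support, $\int\phi\,d\ell_d(\cdot\mid z,\theta)$ and its gradient in $z$ are continuous on $\mathcal Z\times\Theta$.

(ii) For every $z$, the family $\{\ell_d(\cdot\mid z,\theta):\theta\in\Theta_{z,d}\}$ is complete.

Part (ii) requires selection on unobservables: different types must have sufficiently different outcome distributions. It is imposed at each $z$ separately, so it does not tie outcomes at different instrument values to one another.

Assumptions 2 and 4 hold, for example, when
$$Y_{d,z}=m_d(z,\theta)+\sigma(\theta)\varepsilon,\qquad W=\eta(\theta)+\varsigma(\theta)\xi.\tag{2}$$
Here $\varepsilon$ and $\xi$ are independent standard normal variables, independent of $(\theta,Z)$. The functions $m_d$ and $\eta$ are smooth and strictly monotone in $u$. Each of the positive scales $\sigma$ and $\varsigma$ is constant within a class and distinct across classes, counting each element of $\mathrm{AT}\cup\mathrm{NT}$ as a class. This example allows any indices $\nu_j$ and any density $f$ in Assumption 1.

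**Theorem 2.** *Under Assumptions 1, 2 and 4, the joint distribution of $(G,Y,Z,W)$ is point identified, without knowledge of $J$ or of the indices $\nu_j$. Hence, for every move of the instruments, the shares of compliers and defiers are point identified. So is the effect (1) for each of the two groups that has positive probability.*

Every one of the $K$ instruments may violate all three classical conditions. Monotonicity, and independence between $Z$ and $G$, become properties of an identified distribution, so the population data determine whether each holds.

A binary outcome cannot satisfy Assumption 4(ii). However, the proof applies without change to a vector of outcomes. One may append other variables $V$, provided that $W\perp(Y,V,Z)\mid\theta$ and $(Y,V)$ satisfies Assumption 4. These variables may themselves be affected by $Z$ and $D$.

The proof compares two structures that generate the same data. It matches a mixture of types in one structure with the mixture in the other that gives the same distribution of $W$. At each $z$, completeness defines this matching only on a dense set, which does not suffice to compare different values of $z$. The main step shows that variation in the instruments extends the matching to a bounded operator. That operator must preserve treatment status at all instrument values simultaneously.

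## 4 Estimation

We give a minimum distance estimator for the model of Theorem 1, based on an i.i.d. sample of size $N$. It uses exponential moments as in Bierens (1982) and a compact parameter set as in Newey and Powell (2003).

Fix a constant $C$. Let $\mathcal B$ consist of all $\alpha=(f,k,m_0,m_1)$ satisfying the following conditions:

- $f(\cdot\mid z)$ is a $\lambda$-density and $f\ge1/C$;
- $f$, $\partial_zf$, $m_0$ and $m_1$ are bounded by $C$ and are $C$-Lipschitz;
- each $k_\theta$ is a probability measure with $\int\|w\|\,dk_\theta\le C$, and $u\mapsto k_u$ is $C$-Lipschitz in the bounded Lipschitz metric.

Completeness is not imposed on the elements of $\mathcal B$.

For $d,r\in\{0,1\}$ and $s=(s_1,s_2)\in\mathbb R^{1+p}$, define
$$
M_{n,d,r}(s;\alpha)=e^{\mathrm is_1Z_n}\Big[Y_n^r\,\mathbb 1\{D_n=d\}\,e^{\mathrm is_2'W_n}-\int_{\Theta_{Z_n,d}}m_d(Z_n,\theta)^r\Big(\int e^{\mathrm is_2'w}dk_\theta\Big)f(\theta\mid Z_n)\,d\lambda\Big],
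$$
with the convention $y^0=1$. Let $\varphi$ be the standard normal density on $\mathbb R^{1+p}$. Let $\hat\alpha$ minimize
$$\sum_{d,r}\int\Big|\frac1N\sum_{n=1}^NM_{n,d,r}(s;\alpha)\Big|^2\varphi(s)\,ds$$
over $\mathcal B$, up to an error that tends to zero. Set $\hat\tau(u)=\hat m_1(u,u)-\hat m_0(u,u)$ and
$$\widehat{\mathrm{LATE}}(z_0,z_1)=\frac{\sum_n\int_{z_0}^{z_1}\hat\tau(u)\hat f(u\mid Z_n)\,du}{\sum_n\int_{z_0}^{z_1}\hat f(u\mid Z_n)\,du}.$$

**Theorem 3.** *Let Assumptions 1–3 hold, with the true parameter in $\mathcal B$. Then, almost surely, $\sup_u|\hat\tau(u)-\tau(u)|\to0$ and $\widehat{\mathrm{LATE}}(z_0,z_1)\to\mathrm{LATE}(z_0,z_1)$ for $z_0<z_1$.*

We claim no rate of convergence. Recovering types from $W$ is in general an ill-posed problem, and precision will depend on how noisy $W$ is.

## 5 Extension

This section examines the two requirements on $W$. First, in the monotone model $W$ may have a direct effect of its own, provided that this effect is additive and common to all types.

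**Proposition 1.** *Let Assumptions 1, 2(ii) and 3 hold. Suppose that $W\perp Z\mid\theta$, that all $k_\theta$ have the same support, and that*
$$E[Y_{d,z}\mid\theta,Z=z,W]=n_d(z,\theta)+\beta_d(W)$$
*for unknown bounded continuous functions $n_d$ and $\beta_d$. Then $\tau(\cdot)$ and $\mathrm{LATE}(z_0,z_1)$ are point identified for all $z_0<z_1$.*

In this case $Z$ and $W$ both violate exclusion and independence.

Second, a variable with finite support cannot replace a complete one.

**Proposition 2.** *Let Assumptions 1, 2(i) and 3 hold. Suppose that $W$ has finite support, $k_u$ is continuous in $u$, the potential outcomes are binary, and $0<m_d<1$. Fix $z_0<z_1$. Every number in $(-1,1)$ equals $\mathrm{LATE}(z_0,z_1)$ in some structure that satisfies the same conditions, has the same distribution of $(\theta,Z,W)$, and generates the same data. This remains true if $Z$ is known to be randomized.*

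Thus some restriction on direct effects, such as the homogeneity condition of Wang (2023), is needed when $W$ has finite support. One is also needed when $Z$ is binary, because a complier's $Y_{1,0}$ and $Y_{0,1}$ are then never observed.

## 6 Conclusion

With continuous instruments, one complete proxy for the latent type can replace the classical instrument assumptions. Under smoothness, overlap and monotonicity, it identifies the average effect for compliers at their switching points, without exclusion or independence. With finitely many selection classes and a complete outcome, it does so without monotonicity as well.

Several questions remain. Our proofs do not cover a continuum of classes, as in random coefficient models, or a continuum of latent types among people who never switch. We also do not know how far Assumption 4(ii) can be weakened, or the optimal rate for estimating LATE.

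## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*, 91, 444–455.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20, 105–134.

Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13, 1341–1357.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Diegert, P., Masten, M. A. and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *Journal of the American Statistical Association*, 106, 1578–1591.

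Follmann, D. (2006). Augmented designs to assess immune response in vaccine trials. *Biometrics*, 62, 1161–1169.

Gao, W. Y. and Wang, R. (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 69, 201–209.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica*, 73, 669–738.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5, 123–144.

Hoshino, T. and Yanagi, T. (2022). Estimating marginal treatment effects under unobserved group heterogeneity. *Journal of Causal Inference*, 10. arXiv:2001.09560.

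Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195–216.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62, 467–475.

Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statistical Science*, 36, 493–508.

Jiang, Z., Ding, P. and Geng, Z. (2016). Principal causal effect identification and surrogate end point evaluation by multiple trials. *Journal of the Royal Statistical Society B*, 78, 829–848.

Kédagni, D. (2023). Identifying treatment effects in the presence of confounded types. *Journal of Econometrics*, 234, 479–511.

Kress, R. (2014). *Linear Integral Equations*, 3rd ed. Springer.

Luo, S., Li, W., Miao, W. and He, Y. (2022). Identification and estimation of causal effects in the presence of confounded principal strata. arXiv:2206.08228.

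Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 987–993.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 1565–1578.

Pan, Z., Wang, Z., Zhang, J. and Zhou, Y. (2026). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Park, C., Richardson, D. B. and Tchetgen Tchetgen, E. J. (2024). Single proxy control. *Biometrics*, 80.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Rokkanen, M. (2015). Exam schools, ability, and the effects of affirmative action: Latent factor extrapolation in the regression discontinuity design. Working paper, Columbia University.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

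Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. *Econometrica*, 70, 331–341.

Wang, R. (2023). Point identification of LATE with two imperfect instruments. arXiv:2303.13795.

## A Appendix

Let $\mathcal M(\Theta)$ be the Banach space of finite signed measures on $\Theta$ with the total variation norm. A $\lambda$-integrable function is identified with the measure that has it as density, and $\delta_\theta$ is the unit mass at $\theta$. Write
$$A\mu=\int k_\theta\,\mu(d\theta).$$
The operator $A$ is bounded and preserves total mass. Under Assumption 2(ii) it is injective.

Besides the Hahn–Banach and closed graph theorems, we use three standard facts (Kress, 2014; Rudin, 1991).

- **(F1)** A linear Volterra equation of the second kind on a compact interval, with continuous kernel and continuous right side, has a continuous solution.
- **(F2)** If $R$ is a compact operator on a Banach space, the range of $\mathrm{Id}+R$ is closed and has finite codimension.
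- **(F3)** In a Banach space, the closed convex hull of a compact set is compact.

### A.1 Proof of Lemma 1

Topological terms are relative to $\mathcal Z$. A value taken by $\nu_j$ at a local maximum is its supremum over some member of a countable base, so there are countably many such values. If $u$ is not one of them, every $z$ with $\nu_j(z)=u$ is a limit of points where $\nu_j>u$. In that case $G$ is the closure of the open set $\{\nu_j>u\}$.

Thresholds have a density, so almost surely $G$ is the closure of its interior. It is therefore the closure of $G\cap\mathcal Z_0$. From now on we regard $G$ as a random element of $\{0,1\}^{\mathcal Z_0}$.

Let $\Lambda(\cdot\mid g)$ be a regular conditional distribution of $\theta$ given $G=g$ under the probability measure $\lambda/\lambda(\Theta)$. Bayes' rule gives
$$\bar m_d(z,g)=\frac{\int m_d(z,\theta)f(\theta\mid z)\,\Lambda(d\theta\mid g)}{\int f(\theta\mid z)\,\Lambda(d\theta\mid g)},$$
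which is continuous in $z$.

Since $f>0$, the distribution of $Z$ given $G=g$ has support $\mathcal Z$. Under this distribution, $E[Y\mid G=g,Z=z]$ equals $\bar m_1(z,g)$ for almost all $z$ in the interior of $g$. It equals $\bar m_0(z,g)$ for almost all $z$ in the open set $\mathcal Z\setminus g$. By continuity, the two functions are determined on the closures of these sets. The switching point $S$ is a function of $G$ and lies in both closures, so (1) is determined. ∎

### A.2 Proof of Theorem 1

Let $c_d(z)=f(\cdot\mid z)\mathbb 1_{\Theta_{z,d}}$. Since $W\perp Z\mid\theta$, we have $q_d(z)=Ac_d(z)$. This version is continuous in $z$, so it is identified at every $z\in[0,1]$. At the endpoints,
$$c_1(0)=f(\mathrm{AT}\mid0)\,\delta_{\mathrm{AT}},\qquad c_0(1)=f(\mathrm{NT}\mid1)\,\delta_{\mathrm{NT}}.$$
Normalizing $q_1(0)$ and $q_0(1)$ thus gives $k_{\mathrm{AT}}$ and $k_{\mathrm{NT}}$.

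Write $f_z$ for the derivative of $f$ in its conditioning argument. Leibniz's rule and the weak continuity of $k$ give $\dot q_d(z)=A\dot c_d(z)$, where
$$\dot c_1(z)=f(z\mid z)\,\delta_z+f_z(\cdot\mid z)\mathbb 1_{\Theta_{z,1}},\qquad \dot c_0(z)=-f(z\mid z)\,\delta_z+f_z(\cdot\mid z)\mathbb 1_{\Theta_{z,0}}.$$

**Step 1: $k_u\in\mathcal L_u\cap\mathcal R_u$.** The element of $\mathcal L_u$ with coefficients $(a,b,r)$ is $A\mu$, where
$$\mu=a\,\dot c_1(u)+b\,c_1(0)+\int_0^ur(s)\,\dot c_1(s)\,ds.$$
This measure consists of a mass $af(u\mid u)$ at $u$, a mass at $\mathrm{AT}$, and the following density on $[0,u]$:
$$v\mapsto af_z(v\mid u)+f(v\mid v)\,r(v)+\int_v^uf_z(v\mid s)\,r(s)\,ds.\tag{3}$$
Take $a=1/f(u\mid u)$. Since $f(v\mid v)$ is positive and continuous, setting (3) to zero is a Volterra equation of the second kind for $r$. It has a continuous solution by (F1). Now choose $b$ to cancel the mass at $\mathrm{AT}$. Then $\mu=\delta_u$, so $k_u\in\mathcal L_u$.

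For $\mathcal R_u$, take $a=-1/f(u\mid u)$ and solve
$$af_z(v\mid u)-f(v\mid v)\,r(v)+\int_u^vf_z(v\mid s)\,r(s)\,ds=0,\qquad v\in[u,1].$$
Choose $b$ to cancel the mass at $\mathrm{NT}$. This gives $k_u\in\mathcal R_u$. This step has not used completeness.

**Step 2: uniqueness.** An element of $\mathcal L_u$ equals $A\mu$ with $\mu$ concentrated on $\mathrm{AT}\cup[0,u]$. An element of $\mathcal R_u$ equals $A\mu'$ with $\mu'$ concentrated on $[u,1]\cup\mathrm{NT}$. If the two elements coincide, injectivity gives $\mu=\mu'$, so $\mu$ is a multiple of $\delta_u$. If the common element is a probability measure, the multiple is one.

**Step 3: the joint distribution.** The operator $A$ is now identified. By Assumption 2(i), for every Borel set $B$,
$$\Pr\big((Y,Z)\in B,\ W\in\cdot\big)=A\big[\Pr\big((Y,Z)\in B,\ \theta\in\cdot\big)\big].$$
Injectivity identifies the distribution of $(\theta,Y,Z)$. Together with $k$, this gives the distribution of $(\theta,Y,Z,W)$. By continuity, $m_1(z,u)$ is determined for $u\le z$ and $m_0(z,u)$ for $u\ge z$. This identifies $\tau(\cdot)$, and Lemma 1 gives LATE. ∎

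### A.3 Proof of Theorem 2

Take two structures that satisfy Assumptions 1, 2 and 4 and generate the same data. Mark the second with tildes. The set
$$\Gamma=\{(\mu,\tilde\mu)\in\mathcal M(\Theta)\times\mathcal M(\tilde\Theta):A\mu=\tilde A\tilde\mu\}$$
is a closed linear subspace. Throughout, $\phi$ denotes a smooth function with compact support.

**Step 1: observable elements of $\Gamma$.** Define
$$F_{d,\phi}(z,\theta)=f(\theta\mid z)\int\phi\,d\ell_d(\cdot\mid z,\theta),\qquad c_{d,\phi}(z)=F_{d,\phi}(z,\cdot)\,\mathbb 1_{\Theta_{z,d}}.$$
The map $z\mapsto c_{d,\phi}(z)$ is continuous in total variation. By Assumption 2(i), for every Borel set $B$ and almost every $z$,
$$E\big[\phi(Y)\mathbb 1\{D=d,W\in B\}\mid Z=z\big]=\big(Ac_{d,\phi}(z)\big)(B).$$
The same holds in the second structure. Since $Z$ has support $\mathcal Z$, continuity gives
$$\big(c_{d,\phi}(z),\tilde c_{d,\phi}(z)\big)\in\Gamma\quad\text{for all }z,d,\phi.\tag{4}$$

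**Step 2: differentiating along a segment.** Let $\gamma:[0,1]\to\mathcal Z$ be affine. For each class $l$, put $h_l=\nu_l\circ\gamma$, and let $\bar h_l(t)$ be the point of $I_l$ nearest to $h_l(t)$. Set
$$\theta_l(t)=(l,\bar h_l(t)),\qquad L(t)=\{l:h_l(t)\in I_l\}.$$
For a continuous function $\chi$ on $\Theta$,
$$\int\chi\,c_{1,\phi}(\gamma(t))\,d\lambda=\sum_{\theta\in\mathrm{AT}}\chi(\theta)F_{1,\phi}(\gamma(t),\theta)+\sum_l\int_{\min I_l}^{\bar h_l(t)}\chi(l,u)\,F_{1,\phi}\big(\gamma(t),(l,u)\big)\,du.$$
Each $\bar h_l$ is Lipschitz, with derivative $h_l'\,\mathbb 1\{h_l\in I_l\}$ almost everywhere. The displayed function of $t$ is therefore Lipschitz. Its derivative is almost everywhere the integral of $\chi$ against the measure
$$\dot c_\phi(t)=\sum_{l\in L(t)}h_l'(t)\,F_{1,\phi}\big(\gamma(t),\theta_l(t)\big)\,\delta_{\theta_l(t)}+r_\phi(t),\tag{5}$$
where $r_\phi(t)$ is the bounded function
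$$r_\phi(t)=\partial_tF_{1,\phi}(\gamma(t),\cdot)\,\mathbb 1_{\Theta_{\gamma(t),1}}.$$

For continuously differentiable $\psi$ with compact support in $(0,1)$, integration by parts gives the equality of measures
$$\int_0^1\psi(t)\,\dot c_\phi(t)\,dt=-\int_0^1\psi'(t)\,c_{1,\phi}(\gamma(t))\,dt.$$
The same identity holds in the second structure. By (4), the two right sides form a pair in $\Gamma$. The measures (5) are bounded in norm uniformly in $t$, in both structures, and such $\psi$ are dense in $L^1[0,1]$. Since $\Gamma$ is closed,
$$\Big(\int_0^1\psi\,\dot c_\phi\,dt,\ \int_0^1\psi\,\dot{\tilde c}_\phi\,dt\Big)\in\Gamma\quad\text{for all }\psi\in L^1[0,1].\tag{6}$$

**Step 3: a space of densities.** Fix a class $j$ of the first structure. Since $I_j\subset\nu_j(\mathcal Z)$ and $\mathcal Z$ is convex, there is a segment along which $\nu_j$ passes from $\min I_j$ to $\max I_j$. After shortening it, we obtain a segment $\gamma_j$ such that $h_j=\nu_j\circ\gamma_j$ maps $[0,1]$ onto $I_j$, with $h_j(0)=\min I_j$ and $h_j(1)=\max I_j$.

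Consider the Borel set
$$\mathcal T_j=\{t:h_j'(t)>0\text{ and }h_j(s)<h_j(t)\text{ for all }s<t\}.$$
The function $h_j$ is one-to-one on $\mathcal T_j$. If $u\in I_j$ is not a critical value of $h_j$, the first time at which $h_j=u$ belongs to $\mathcal T_j$. The critical values of a continuously differentiable function on an interval have measure zero. Hence $h_j(\mathcal T_j)$ has full measure in $I_j$, and a change of variables gives
$$\int_{\mathcal T_j}e(h_j(t))\,h_j'(t)\,dt=\int_{I_j}e(u)\,du\tag{7}$$
for every measurable $e$ that is nonnegative or integrable.

Define $\omega(j,h_j(t))=1/h_j'(t)$ for $t\in\mathcal T_j$. Do this for every $j$, and put $\omega=1$ elsewhere on $\Theta$. By (7), for measurable $b$,
$$\int_{I_j}|b(j,u)|\,\omega(j,u)\,du=\int_{\mathcal T_j}|b(j,h_j(t))|\,dt.\tag{8}$$
Thus $\omega$ is integrable. It is also bounded away from zero. The Banach space
$$X=L^1(\Theta,\omega\,d\lambda)$$
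therefore contains all bounded measurable functions and embeds continuously in $\mathcal M(\Theta)$. Let
$$\mathcal D=\{b\in X:(b,\tilde\mu)\in\Gamma\text{ for some }\tilde\mu\}.$$
Steps 4 and 5 show that this linear subspace is all of $X$.

**Step 4: $\mathcal D$ is closed.** Fix $j$ and use the notation of Step 2 for the segment $\gamma=\gamma_j$. Note that $j\in L(t)$ for every $t$. We claim that there are finitely many functions $\phi_i$ and continuous functions $a_i$ on $[0,1]$ such that
$$\sum_ia_i(t)\,F_{1,\phi_i}\big(\gamma(t),\theta_l(t)\big)=\mathbb 1\{l=j\}\quad\text{for all }t\text{ and all }l\in L(t).\tag{9}$$

To see this, fix $t_0$. The types $\theta_l(t_0)$ with $l\in L(t_0)$ are distinct and are treated at $\gamma(t_0)$. Their outcome distributions are linearly independent by Assumption 4(ii). Since $f>0$, we can choose $|L(t_0)|$ functions $\phi_i$ for which the square matrix
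$$\Big[F_{1,\phi_i}\big(\gamma(t),\theta_l(t)\big)\Big]_{i,\ l\in L(t_0)}$$
is invertible at $t=t_0$. By continuity it is invertible nearby. Also $L(t)\subset L(t_0)$ nearby, because the intervals $I_l$ are closed. So (9) has a continuous solution near $t_0$. A finite partition of unity on $[0,1]$ combines these local solutions and proves the claim.

Given $b\in X$, set
$$\psi_i(t)=a_i(t)\,b(j,h_j(t))\,\mathbb 1_{\mathcal T_j}(t).$$
These functions are integrable by (8). Using (5), then (9), then (7), we obtain
$$\sum_i\int_0^1\psi_i\,\dot c_{\phi_i}\,dt=b\,\mathbb 1_{\{j\}\times I_j}+R_jb,\tag{10}$$
where
$$R_jb=\int_{\mathcal T_j}b(j,h_j(t))\,\kappa_j(t)\,dt,\qquad \kappa_j(t)=\sum_ia_i(t)\,r_{\phi_i}(t).$$

The functions $\kappa_j(t)$ are uniformly bounded. As $t\to t_0$, they converge to $\kappa_j(t_0)$ at every type except possibly the finitely many $\theta_l(t_0)$, which form a $\lambda$-null set. By dominated convergence, $\kappa_j:[0,1]\to X$ is continuous. By (8), $R_j$ maps the unit ball of $X$ into the closed convex hull of $\pm\kappa_j([0,1])$. Hence $R_j$ is compact by (F3).

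By (6), the right side of (10) belongs to $\mathcal D$. Summing over $j$ shows that $\mathcal D$ contains the range of $\mathrm{Id}+R$, where
$$Rb=\sum_jR_jb-b\,\mathbb 1_{\mathrm{AT}\cup\mathrm{NT}}.$$
The last term has finite rank, so $R$ is compact. By (F2), $\mathcal D$ contains a closed subspace $X_0$ of finite codimension. It is thus the preimage of a subspace of the finite-dimensional space $X/X_0$, and so it is closed.

**Step 5: a bounded matching operator.** Let $X_{z,d}$ consist of the elements of $X$ that vanish outside $\Theta_{z,d}$. We claim that
$$\overline{\operatorname{span}}\,\{c_{d,\phi}(z):\phi\}=X_{z,d}\quad\text{for every }z,d.\tag{11}$$
Suppose that a bounded function $e$ on $\Theta_{z,d}$ satisfies $\int e\,c_{d,\phi}(z)\,\omega\,d\lambda=0$ for all $\phi$. The finite signed measure $d\mu=e\,f(\cdot\mid z)\,\omega\,d\lambda$ on $\Theta_{z,d}$ then satisfies $\int\ell_d(\cdot\mid z,\theta)\,d\mu=0$. Assumption 4(ii) gives $\mu=0$, so $e=0$ almost everywhere. The Hahn–Banach theorem yields (11).

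Since $X=X_{z,0}\oplus X_{z,1}$, (4) and (11) show that $\mathcal D$ is dense. By Step 4, $\mathcal D=X$. As $\tilde A$ is injective, each $b\in X$ has a unique $Tb\in\mathcal M(\tilde\Theta)$ with
$$Ab=\tilde A\,Tb.$$
The map $T$ is linear, and its graph is closed because $\Gamma$ is closed. By the closed graph theorem, $T$ is bounded.

**Step 6: response types are preserved.** By (4), $Tc_{d,\phi}(z)=\tilde c_{d,\phi}(z)$, and this measure is concentrated on $\tilde\Theta_{z,d}$. By (11) and boundedness, $T$ maps all of $X_{z,d}$ to measures concentrated on $\tilde\Theta_{z,d}$. Applying this to both values of $d$ gives
$$T(\mathbb 1_{\Theta_{z,d}}\,b)=\mathbb 1_{\tilde\Theta_{z,d}}\,Tb\quad\text{for all }b\in X\text{ and all }z,d.\tag{12}$$

Take any $z_1,\dots,z_n$ and $d_1,\dots,d_n$. Let $H$ and $\tilde H$ be the indicators of the event $\{D_{z_1}=d_1,\dots,D_{z_n}=d_n\}$ in the two structures. Repeated use of (12) gives $T(Hb)=\tilde H\,Tb$. With $b=c_{d,\phi}(z)$, this yields
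$$A\big(H\,c_{d,\phi}(z)\big)=\tilde A\big(\tilde H\,\tilde c_{d,\phi}(z)\big).$$
Evaluate both sides at a Borel set $B$ and sum over $d$. By Assumption 2(i), the quantity
$$E\big[\phi(Y)\,\mathbb 1\{D_{z_1}=d_1,\dots,D_{z_n}=d_n,\ W\in B\}\mid Z=z\big]$$
is the same in the two structures. These quantities and the distribution of $Z$ determine the distribution of $(G,Y,Z,W)$. Lemma 1 completes the proof. ∎

### A.4 Completeness in the Examples

Suppose $W=\eta(\theta)+\xi$ and $A\mu=0$. The image of $\mu$ under $\eta$ has compact support, so its Fourier transform is analytic. The product of this transform with the characteristic function of $\xi$ is zero, and the latter is nonzero near the origin. Hence the image is zero. Since $\eta$ is one-to-one, $\mu=0$.

The argument for (2) is of a kind familiar from Bruni and Koch (1985). A vanishing mixture takes the form
$$\sum_c\mu_c*N(0,\sigma_c^2)=0,$$
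where $\mu_c$ is the compactly supported image of the mixing measure on class $c$ under the mean function. Order the scales so that $\sigma_1<\sigma_2<\cdots$. Dividing Fourier transforms gives
$$\mu_1=-\sum_{c>1}\mu_c*N(0,\sigma_c^2-\sigma_1^2).$$
The right side has a real analytic density and the left side has compact support, so $\mu_1=0$. By induction every $\mu_c$ is zero. The mean function is one-to-one within each class, so the mixing measure is zero. The same argument applies to $W$.

### A.5 Proof of Theorem 3

Give $\mathcal B$ the topology of uniform convergence of $f$, $\partial_zf$, $m_0$, $m_1$ and $k$, using the bounded Lipschitz metric for $k$. It is compact by the Arzelà–Ascoli and Prokhorov theorems.

Let $\mathbb H=L^2(\varphi(s)\,ds;\mathbb C^4)$. The map $\alpha\mapsto(M_{n,d,r}(\cdot\,;\alpha))_{d,r}$ is continuous into $\mathbb H$ by dominated convergence. Its norm is bounded by a constant times $1+|Y_n|$. The strong law of large numbers in the separable Banach space $C(\mathcal B,\mathbb H)$ then shows that the criterion converges uniformly to its population version, almost surely. The population criterion is continuous and vanishes at the true parameter. So every limit point $\tilde\alpha$ of $\hat\alpha$ has zero population moments.

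By uniqueness of Fourier transforms and continuity in $z$, such a limit point satisfies
$$\tilde A\big[\tilde m_d(z,\cdot)^r\,\tilde f(\cdot\mid z)\,\mathbb 1_{\Theta_{z,d}}\big]=A\big[m_d(z,\cdot)^r\,f(\cdot\mid z)\,\mathbb 1_{\Theta_{z,d}}\big]\tag{13}$$
for all $z$ and all $d,r\in\{0,1\}$.

The case $r=0$ says that $\tilde\alpha$ generates the true $q_0$ and $q_1$. Hence $\tilde k=k$ on $\mathrm{AT}\cup\mathrm{NT}$. Step 1 of Appendix A.2 does not use completeness, so it applies to $\tilde\alpha$ and gives $\tilde k_u\in\mathcal L_u\cap\mathcal R_u$. Step 2, applied to the true parameter, gives $\tilde k_u=k_u$.

Therefore $\tilde A=A$. Injectivity in (13) and continuity now give $\tilde f=f$ and $\tilde\tau=\tau$. By compactness, $\hat f\to f$ and $\hat\tau\to\tau$ uniformly. The ordinary strong law, applied to the numerator and denominator of $\widehat{\mathrm{LATE}}$, finishes the proof. ∎

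### A.6 Proof of Proposition 1

The identification of $k$ and $f$ in Appendix A.2 uses only $(D,Z,W)$ and the condition $W\perp Z\mid\theta$, so it still applies. Move constants between $n_d$ and $\beta_d$ so that $n_1(0,\mathrm{AT})=n_0(1,\mathrm{NT})=0$.

The signed measure $E[YD\,\mathbb 1\{W\in\cdot\}\mid Z=z]$ is continuous in $z$. At $z=0$ it equals $f(\mathrm{AT}\mid0)\,\beta_1\,dk_{\mathrm{AT}}$. This identifies the continuous function $\beta_1$ on the common support of the $k_\theta$. The untreated at $z=1$ identify $\beta_0$ in the same way. Next,
$$E\big[(Y-\beta_d(W))\,\mathbb 1\{D=d,W\in\cdot\}\mid Z=z\big]=A\big[n_d(z,\cdot)\,f(\cdot\mid z)\,\mathbb 1_{\Theta_{z,d}}\big].$$
Injectivity and continuity identify $n_d(u,u)$ for $d=0,1$. Finally,
$$\tau(u)=n_1(u,u)-n_0(u,u)+\int(\beta_1-\beta_0)\,dk_u.$$
LATE is the average of $\tau$ over the identified distribution of thresholds in $(z_0,z_1]$. ∎

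### A.7 Proof of Proposition 2

We change $m_1$ and $m_0$ for compliers and leave everything else fixed. Because $Y$ is binary, adding a function $\Delta(z,u)$ to $m_1$ leaves the data unchanged if
$$\int_0^z\Delta(z,u)\,k_u(\{w\})\,f(u\mid z)\,du=0\quad\text{for all }z,w.\tag{14}$$

Let $V_z$ be the span of the finitely many functions $u\mapsto k_u(\{w\})$, restricted to $[0,z]$. Its dimension is bounded and nondecreasing in $z$. It is therefore constant on each of finitely many open intervals that cover $[0,1]$ up to finitely many points. On each such interval, the linear relations among these functions do not depend on $z$. A fixed subset of them is then a basis of $V_z$, and its Gram matrix in $L^2([0,z],f(u\mid z)\,du)$ is invertible and continuous in $z$.

Let $\chi:[0,1]\to[0,1]$ be continuous, with compact support in the union of these intervals. Fix $t_1\in(0,1)$ and define
$$e_\epsilon(z,u)=\chi(z)\Big(1-\frac{|z-u|}{\epsilon}\Big)_+\big(t_1-m_1(z,u)\big).$$
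Let $\pi_\epsilon(z,\cdot)$ be the orthogonal projection of $e_\epsilon(z,\cdot)$ on $V_z$, extended to $[0,1]$ by its expansion in the fixed basis. Set it to zero where $\chi(z)=0$. The inverse Gram matrices are bounded on the support of $\chi$. Hence $\pi_\epsilon$ is continuous and uniformly $O(\epsilon)$.

The function $\Delta=e_\epsilon-\pi_\epsilon$ satisfies (14). Since $m_1+e_\epsilon$ is a convex combination of $m_1$ and $t_1$, the new mean $m_1+\Delta$ lies in $(0,1)$ for small $\epsilon$. On the diagonal it equals
$$(1-\chi(u))\,m_1(u,u)+\chi(u)\,t_1+O(\epsilon).$$
The same construction on $[z,1]$ moves $m_0(u,u)$ toward any $t_0\in(0,1)$. Choose the two cutoff functions equal to one outside a set of small measure, and then choose $\epsilon$ small. The resulting LATE is arbitrarily close to $t_1-t_0$.

The admissible pairs $(m_0,m_1)$ that generate the given data form a convex set, and LATE is linear in them. The attainable values therefore form an interval, and it contains $(-1,1)$. Each such pair is realized by $Y_{d,z}=\mathbb 1\{\zeta\le m_d(z,\theta)\}$, with $\zeta$ uniform on $[0,1]$ and independent of $(\theta,Z,W)$. If $Z$ is independent of $(\theta,W)$, it is then also independent of all potential outcomes and treatments. ∎
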